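# KL-Regularized DPO Is a Quantile Filter: Exact Solution and the Limits of Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the global optimum of the Direct Preference Optimization (DPO) loss with an explicit KL penalty, a nonconvex objective used to align diffusion models. For noiseless preferences, the problem becomes strictly convex in the law of the log-density ratio, and it has a phase transition in the penalty $\beta$. At or above a threshold $\beta_c$ there is a unique minimizer. Below it the infimum is not attained, and every minimizing sequence converges to a distribution supported exactly on the best $\sqrt{\beta/\beta_c}$ fraction of the reference outputs. When the DPO parameter $\gamma$ is at least one, we solve for this distribution and obtain $\beta_c=\pi^2/(24\gamma)$. A sampler that sorts reference outputs reaches the infimum at a dimension-free rate. Truncation persists for noisy preferences at small $\gamma$, with a retained fraction of order $\beta^{1/3}$ for regular Bradley–Terry models. Finally, for $\gamma\le\beta/4$ and small $\beta$, exact Dual Averaging started near the reference converges to a stationary point at total variation distance close to one from the optimum.

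## 1 Introduction

DPO (Rafailov et al., 2023) fits the log-density ratio between a model $q$ and a reference $p_{\rm ref}$ to pairwise preferences. With nearly noiseless preferences, it can drive $q$ arbitrarily far from the reference (Azar et al., 2024). A natural remedy is to add the penalty $\beta D_{\rm KL}(q\|p_{\rm ref})$. Kawata et al. (2025) showed how to optimize this objective for diffusion models with Dual Averaging (DA) and Doob's $h$-transform, and used it in all their experiments.

Their framework assumes a unique minimizer. Their sampling analysis also assumes that the optimal density ratio is smooth and bounded below, and their nonconvex guarantee concerns stationarity. For a linear reward, the optimum is the familiar exponential tilt. For DPO with a KL penalty, it has to our knowledge not been identified. We therefore ask:

> *Which distribution does KL-regularized DPO select, and does reaching a stationary point bring us close to it?*

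At small $\beta$, the objective discards all but the best outputs of the reference model. A stationary point can keep all of them.

### 1.1 Our Contributions

- **Global solution.** For noiseless preferences and all $\beta,\gamma>0$, we identify the limit of every minimizing sequence (Theorem 1). We also prove a sharp inequality between the DPO loss and the KL divergence (Corollary 1).
- **Explicit threshold.** We compute $\beta_c$ and the critical profile for $\gamma\ge1$. The density ratio jumps at the cutoff exactly when $\gamma<1$ (Theorem 2).
- **Global convergence.** Sorting $N$ reference samples gives objective error $O(\sqrt{\log N/N})$, with constants depending only on $\beta$ and $\gamma$ (Theorem 3).
- **Noisy preferences.** Without assuming transitivity, we show that every minimizer is within $O(\gamma/\sqrt\beta)$ of a quantile filter (Theorem 4).
- **Failure of stationarity.** In an explicit parameter range, both versions of DA converge to a distribution almost disjoint from the optimum (Theorem 5).

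### 1.2 Related work

**Optima of preference losses.** Azar et al. (2024) and Fisch et al. (2024) describe degenerate optima of unpenalized DPO. Chen et al. (2026) study its existence and uniqueness on finite spaces, using convexity in the logits. Y. Song et al. (2024) add a reverse KL term and study coverage. Siththaranjan et al. (2024) show that logistic reward fitting orders outputs by Borda score, an observation we use for noisy preferences.

The closest mathematical work is that of Z. Song et al. (2023). They reduce a ranking loss with rewards confined to $[0,1]$ to an interaction energy, and show that the optimal reward law does not depend on the prompt. We use the same type of reduction. Their problem is already convex in the rewards and has a compact domain. The KL-regularized problem has neither property, and its phase transition comes from mass escaping to $-\infty$.

**Rank-based alignment.** Dong et al. (2023) filter samples by rank, and Gui et al. (2024) optimize rank-based reweightings for win rate. In our setting the filter and its size are consequences of the objective.

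## 2 Problem Setting

**Regularized DPO.** Write $p=p_{\rm ref}$ for a probability density on $\mathbb R^d$. Unless indicated otherwise, expectations are over independent $x,y\sim p$. Let $P(x,y)$ be the probability that $x$ is preferred to $y$, with $P(x,y)+P(y,x)=1$ almost everywhere. For $q=wp$ with $w=e^g$, define

$$L(q)=D(q)+\beta K(q),\qquad D(q)=\mathbb E\big[P(x,y)\,\ell(g(x)-g(y))\big],\qquad K(q)=\mathbb E[w\log w],$$

where $\ell(t)=\log(1+e^{-\gamma t})$. The DPO loss involves $\log(0/0)$ if $w$ vanishes on a set of positive measure. We therefore minimize over $\mathcal P_+=\{q: w>0\ p\text{-a.e.}\}$.

Let $\sigma$ be the sigmoid, let $b(x)=\mathbb E_yP(x,y)$ be the *Borda score*, and put $S(s)=\mathbb E_y\,\sigma(\gamma(s-g(y)))$. The first variation of $D$ is

$$\frac{\delta D}{\delta q}(q,x)=\gamma\,\frac{S(g(x))-b(x)}{w(x)}.\tag{1}$$

We call $q$ *stationary* if $\delta L/\delta q$ is constant. Total variation (TV) is half the $L^1$ distance.

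**Dual Averaging.** With exact updates, the two methods of Kawata et al. (2025) produce $q^{(n)}\propto e^{-f_n}p$, where

$$\text{(Opt. 1)}\quad f_{n+1}=\sum_{j\le n}\frac{j}{\beta n(n+1)/2+\beta'(n+1)}\,\frac{\delta D}{\delta q}(q^{(j)}),$$

$$\text{(Opt. 2)}\quad f_{n+1}=\sum_{j\le n}\frac{j}{\beta'(n+1)}\Big(\frac{\delta D}{\delta q}(q^{(j)})-\beta f_j\Big).$$

A global analysis faces two obstacles.

**(A) Incompatible convexities.** The loss $D$ is convex in $g$, whereas $K$ is convex in $q$.

**(B) Loss of compactness.** Sending $g$ to $-\infty$ on a set of positive measure costs only a finite amount of KL divergence.

We handle (A) by optimizing the law of $g$, and (B) by allowing that law to have mass less than one.

## 3 Applications

**Example 1 (Ranking by a score).** Let $P(x,y)=\mathbf 1\{r(x)>r(y)\}$ for a score $r$ without ties. Kawata et al. (2025) generate preferences by comparing scores: distance to a target point, distance to a target color, or a predicted rotation angle.

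**Example 2 (Bradley–Terry).** Let $P(x,y)=\sigma(r(x)-r(y))$. We call this model *regular* if the law of $r$ is supported on a bounded interval and has a density bounded above and away from zero there.

## 4 The Rank-Based Alignment Algorithm

Put $k(t)=\log(1+e^{-\gamma|t|})$. For a finite measure $\mu$ on $\mathbb R$ with mass $|\mu|$, define

$$\mathcal E(\mu)=\iint k(s-t)\,d\mu\,d\mu,\qquad \mathcal K(\mu)=\int se^s\,d\mu,\qquad Z(\mu)=\int e^s\,d\mu,$$

and $I_\beta=\frac12\mathcal E+\beta\mathcal K$. Since $\ell(t)=k(t)+\gamma(-t)_+$, the law $\mu_q$ of $g$ under $p$ satisfies

$$D(q)=\tfrac12\mathcal E(\mu_q)+\gamma\,\mathrm{Inv}(q),\qquad K(q)=\mathcal K(\mu_q).\tag{2}$$

Here $\mathrm{Inv}(q)=\mathbb E[P(x,y)(g(y)-g(x))_+]$ measures misordered pairs. In Example 1 it vanishes whenever $g$ is nondecreasing in $r$.

**Phase 1: A one-dimensional convex problem.** Solve

$$\mu_\beta=\operatorname*{argmin}_{\mu\in\mathcal M}I_\beta(\mu),\qquad \mathcal M=\{\mu:|\mu|\le1,\ Z(\mu)=1\}.\tag{3}$$

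For $\mu\in\mathcal M$, let $\bar\mu$ be its image under $s\mapsto e^s$, completed by an atom of mass $1-|\mu|$ at zero. Let $w_\beta$ be the quantile function of $\bar\mu_\beta$. It is a nondecreasing probability density on $(0,1)$ that depends only on $\beta$ and $\gamma$. We treat it as precomputed.

**Phase 2: Sampling by rank.**

> **Algorithm 1.** Draw $N$ independent samples from $p$ and sort them from worst to best. Independently draw $V$ with density $w_\beta$. Return the sample in position $\lceil NV\rceil$.

This takes $O(N\log N)$ noiseless comparisons and never evaluates the density of $p$.

## 5 Theoretical Analysis

### 5.1 The global optimum

**(I): Noiseless preferences.**

**Assumption 1.** $P(x,y)=\mathbf 1\{r(x)>r(y)\}$, and the law of $r$ under $p$ has no atoms.

The rank $U(x)=p\{y:r(y)<r(x)\}$ is then uniform on $(0,1)$. Set $q_\beta=w_\beta(U)\,p$.

**Theorem 1 (Phase transition).** *For each $\gamma>0$ there are constants $0<\beta_c\le A\le\log2$, depending only on $\gamma$, such that the following hold under Assumption 1.*

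1. *For every $\beta>0$, every minimizing sequence of $L$ in $\mathcal P_+$ converges to $q_\beta$ in TV.*
2. *If $\beta\ge\beta_c$, then $q_\beta$ is the unique minimizer, and $D(q_\beta)\le\beta/2$.*
3. *If $\beta<\beta_c$, there is no minimizer in $\mathcal P_+$. With $m=\sqrt{\beta/\beta_c}$,*

$$w_\beta(u)=\begin{cases}0,&u\le1-m,\\[2pt] \dfrac1m\,w_{\beta_c}\Big(\dfrac{u-1+m}{m}\Big)>0,&u>1-m.\end{cases}$$

*In the third case, $\inf L=\frac\beta2\big(1+\log\frac A\beta\big)$, and $D\to\beta/2$ along every minimizing sequence.*

The proof is in Appendix B. Below the threshold, decreasing $\beta$ moves the cutoff and leaves the shape above it unchanged.

**Corollary 1 (DPO–KL frontier).** *For every preference $P$ and every $q\in\mathcal P_+$,*

$$D(q)\ge\tfrac A2\,e^{-2K(q)}.$$

*Under Assumption 1, every point of this curve with $K\ge\frac12\log(A/\beta_c)$ is a limit of attainable pairs $(K,D)$.*

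For comparison, best-of-$n$ has $w=nU^{n-1}$, so $K=\log n-1+1/n$ and $D\sim\pi^2/(24\gamma n)$. Its DPO loss decays only as $e^{-K}$.

To describe the critical profile, consider a random walk from zero whose steps have the logistic distribution function $\sigma(\gamma t)$. Let $X_+$ be its first positive value. Let $Y$ have density $\Pr(X_+>t)/\mathbb EX_+$ on $(0,\infty)$.

**Theorem 2 (Critical profile).**

1. *If $\gamma\ge1$, then $\beta_c=\pi^2/(24\gamma)$. There is a random variable $T\ge0$, independent of $Y$, such that $T+Y$ has density $te^{-t}$. The measure $\mu_{\beta_c}$ is the law of $\log(4\,\mathbb Ee^{-Y})-T$, and $w_{\beta_c}(0+)=0$.*
2. *If $\gamma<1$, then $\log2-\frac{\gamma^2}{2(1-\gamma^2)}\le\beta_c\le\log2$. For every $\beta$, wherever $w_\beta>0$,*

$$-\frac{\gamma}{1-\gamma}\le\log w_\beta-\mathcal K(\mu_\beta)\le\frac{\gamma}{1+\gamma}.$$

The proof is in Appendix C. For $\gamma\ge1$ and $\beta<\beta_c$, the retained fraction is exactly $\sqrt{24\beta\gamma}/\pi$, and the density ratio is continuous at the cutoff. For $\gamma<1$ it jumps there. For small $\gamma$ it is nearly constant above the cutoff.

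**(II): Noisy preferences.** Noise restores the existence of a minimizer. At small $\gamma$, that minimizer is still close to a filter.

**Assumption 2.** $P\ge\eta$ for some $\eta>0$, and the law of $b$ under $p$ has a density bounded by $\Lambda$.

Let $\mathrm{Top}(m)$ be the set of $p$-measure $m$ with the highest Borda scores.

**Theorem 4 below** gives the precise statement, after the guarantee for Algorithm 1.

### 5.2 Global convergence and robustness to noise

**Theorem 3 (Global convergence).** *Under Assumption 1, the output law $q_N$ of Algorithm 1 belongs to $\mathcal P_+$. For $N\ge2$,*

$$L(q_N)-\inf L\le C_{\beta,\gamma}\sqrt{\frac{\log N}{N}}.$$

*If $\beta\le\beta_c$, then also $\mathrm{TV}(q_N,q_\beta)\le\beta^{-1/4}N^{-1/2}$.*

The proof is in Appendix B. Neither bound depends on the dimension, the score $r$, or any isoperimetric constant.

**Theorem 4 (Noisy filter).** *Under Assumption 2, $L$ has a minimizer in $\mathcal P_+$. If $\gamma\le\sqrt\beta/25$, every minimizer $q$ satisfies, with $m=e^{-K(q)}$ and an absolute constant $C$,*

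$$\mathrm{TV}\big(q,\ p(\cdot\mid\mathrm{Top}(m))\big)\le\frac{24\gamma}{\sqrt\beta},\qquad m\le C\big(\Lambda^{2/3}\beta^{1/3}+\sqrt{\Lambda\gamma}\big).$$

*For a regular Bradley–Terry model with $\beta\le1$ and $\gamma\le\beta^{2/3}/25$, we have $m\asymp\beta^{1/3}$, with constants depending only on the law of $r$.*

The proof is in Appendix D. The bounds do not depend on $\eta$, and the preferences may contain cycles.

### 5.3 Dual Averaging can miss the optimum

Write $\operatorname{osc}f=\sup f-\inf f$.

**Theorem 5.** *Let $4\gamma\le\beta\le1$, $\beta'\ge\beta$, and $\operatorname{osc}f_1\le1/2$. For every preference $P$, both DA options converge in TV to the same stationary point. This limit and every iterate, denoted by $\tilde q$, satisfy $D(\tilde q)>0.31$. Moreover:*

1. *Under Assumption 1, $\mathrm{TV}(\tilde q,q_\beta)\ge1-3\sqrt\beta$, while $\inf L\le\frac\beta2\log\frac2\beta$.*
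2. *Under Assumption 2, $\mathrm{TV}(\tilde q,q)\ge1-C_\Lambda\beta^{1/3}$ for every minimizer $q$.*

The proof is in Appendix E. The result includes initialization at the reference model. It is consistent with a stationarity guarantee, and shows that such a guarantee cannot in general be upgraded to global optimality for DPO.

## 6 Consequences for Published Experiments

We evaluate our formulas at the parameters of Kawata et al. (2025), assuming their scores have no ties. All three settings lie below the threshold.

| Experiment | $\beta$ | $\gamma$ | $\beta_c$ | Retained fraction | Limiting DPO loss |
|---|---|---|---|---|---|
| Gaussian mixture | 0.04 | 0.1 | 0.69 | 0.24 | 0.020 |
| Target color | 0.05 | 1 | 0.41 | 0.35 | 0.025 |
| Tilt correction | 0.01 | 0.1 | 0.69 | 0.12 | 0.005 |

None of these population objectives has a minimizer with a positive density ratio. For the Gaussian mixture, the reported DPO loss is $0.328$, whereas the infimum of the entire regularized objective is about $0.077$. These parameters lie outside the range of Theorem 5, so we do not attribute that gap to a particular cause.

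## 7 Conclusion

For noiseless preferences, KL-regularized DPO reduces to one convex problem that is independent of the reference model. Below a critical penalty, its solution is a self-similar truncation, which sorting can approach and DA can miss. Our results concern the population objective over unrestricted densities. The exact threshold for $\gamma<1$ and the behavior of DA for $\gamma>\beta/4$ remain open.

## A Analysis of the Convex Problem

**Overview.** We treat (3) as an equilibrium problem in an external field, in the manner of classical potential theory (Saff and Totik, 1997). When the mass constraint is inactive, the optimality conditions have a scaling symmetry. This symmetry produces the threshold.

Let $\phi(t)=\gamma\sigma'(\gamma t)$ be the logistic density. As distributions, $k''=\gamma(\phi-\delta_0)$. Hence

$$\hat k(\xi)=\gamma\,\frac{1-\hat\phi(\xi)}{\xi^2}>0,\qquad \hat k(0)=\frac{\pi^2}{6\gamma}.\tag{4}$$

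**Lemma 1.** *Problem (3) has a unique solution. Every minimizing sequence $\mu_n$ satisfies $\bar\mu_n\Rightarrow\bar\mu_\beta$, $\mathcal E(\mu_n)\to\mathcal E(\mu_\beta)$, and $\mathcal K(\mu_n)\to\mathcal K(\mu_\beta)$.*

*Proof.* We have $\mathcal K(\mu)=\int a\log a\,d\bar\mu$ and $\mathcal E(\mu)=\iint\bar k\,d\bar\mu\,d\bar\mu$, where

$$\bar k(a,a')=\log\Big(1+\Big(\frac{\min(a,a')}{\max(a,a')}\Big)^\gamma\Big),\qquad \bar k(0,0)=0.$$

Both integrands are lower semicontinuous and bounded below, so both functionals are weakly lower semicontinuous in $\bar\mu$. Along a minimizing sequence $\mathcal K$ is bounded. The laws $\bar\mu_n$ are therefore tight and uniformly integrable. Every subsequential limit has mean one and gives a minimizer.

For a nonzero finite signed measure $\nu$, (4) gives $\mathcal E(\nu)=\frac1{2\pi}\int\hat k|\hat\nu|^2>0$. Thus $I_\beta$ is strictly convex and the minimizer is unique. The two terms converge separately because each is lower semicontinuous and their sum converges. ∎

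For $\lambda\in\mathbb R$ and $c\ge0$, consider the condition

$$k*\mu(s)+c\ge\beta(\lambda-s)e^s\quad\text{for all }s,\text{ with equality on }\operatorname{supp}\mu.\tag{5}$$

**Lemma 2.** *Let $\mu$ be finite, with $Z(\mu)=1$ and $\mathcal K(\mu)<\infty$.*

1. *If (5) holds, then $\mu$ minimizes $\mathcal L(\nu)=I_\beta(\nu)+c|\nu|-\beta\lambda Z(\nu)$ over finite measures with $Z(\nu)<\infty$. Moreover, $\lambda=\mathcal K(\mu)+1$ and $\mathcal E(\mu)+c|\mu|=\beta$.*
2. *If $\mu\in\mathcal M$, then $\mu=\mu_\beta$ if and only if (5) holds for some $\lambda,c$ with $c(1-|\mu|)=0$.*

*Proof.* Convexity of $\mathcal E$ and (5) give

$$\mathcal L(\nu)-\mathcal L(\mu)\ge\int\big(k*\mu+c-\beta(\lambda-s)e^s\big)\,d(\nu-\mu)\ge0.$$

If we translate $\mu$ by $t$, the only part of $\mathcal L$ that varies is $\beta e^t(\mathcal K(\mu)+t-\lambda)$. Its derivative vanishes at zero, so $\lambda=\mathcal K(\mu)+1$. Integrating (5) against $\mu$ gives the last identity. This proves part 1 and the "if" direction of part 2.

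For the converse, let $W(a,z)=\inf\{I_\beta(\nu):|\nu|\le a,\ Z(\nu)=z\}$. This function is finite and convex on $(0,\infty)^2$ and nonincreasing in $a$. It therefore has a subgradient $(-c,\beta\lambda)$ at $(1,1)$ with $c\ge0$. For $\nu\ne0$,

$$I_\beta(\nu)\ge I_\beta(\mu_\beta)+c(1-|\nu|)+\beta\lambda(Z(\nu)-1).$$

Taking $\nu=\mu_\beta$ gives $c(1-|\mu_\beta|)=0$, so $\mathcal L(\nu)\ge\mathcal L(\mu_\beta)$. The perturbations $\mu_\beta+\epsilon\delta_s$ give the inequality in (5). The perturbations $(1\pm\epsilon)\mu_\beta$ then give equality $\mu_\beta$-a.e. By continuity, equality holds on the support. ∎

**Lemma 3.** *Let $\lambda=\mathcal K(\mu_\beta)+1$. Every $s\in\operatorname{supp}\mu_\beta$ satisfies $s<\lambda$ and*

$$|\lambda-s-1|\le\gamma(\lambda-s).\tag{6}$$

*For every $s\le\lambda$,*

$$\mu_\beta((-\infty,s])\le C_\gamma\,\beta e^{\lambda}e^{(s-\lambda)/2}.\tag{7}$$

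*Proof.* The left side of (5) is positive, so $s<\lambda$ on the support. Since $|k'|\le\gamma k$ away from zero, $k(t+\delta)\le e^{\gamma|\delta|}k(t)$. At a support point $s$, (5) thus gives

$$(\lambda-s-\delta)e^{s+\delta}\le e^{\gamma|\delta|}(\lambda-s)e^s.$$

Letting $\delta\to0$ from both sides proves (6).

If $J=[\lambda-j-1,\lambda-j]$ meets the support, evaluate (5) at a support point in $J$. This gives $k(1)\mu_\beta(J)\le\beta e^\lambda(j+1)e^{-j}$. Summing over $j\ge\lfloor\lambda-s\rfloor$ proves (7). ∎

For $m>0$, let $\mu^{[m]}$ be $m$ times the translate of $\mu$ by $\log(1/m)$. This operation preserves $Z$.

**Lemma 4.** *There is $\beta_c>0$ such that $|\mu_\beta|=1$ for $\beta\ge\beta_c$, and $\mu_\beta=\mu_{\beta_c}^{[\sqrt{\beta/\beta_c}]}$ for $\beta\le\beta_c$. Whenever $\mu_\beta$ satisfies (5) with $c=0$, we have $\beta_c=\beta/|\mu_\beta|^2$.*

*Put $A=\beta_ce^{2\mathcal K(\mu_{\beta_c})}$. Then $\beta_c\le A\le\log2$, and for $\beta\le\beta_c$,*

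$$\mathcal E(\mu_\beta)=\beta,\qquad\mathcal K(\mu_\beta)=\tfrac12\log(A/\beta).\tag{8}$$

*Every $\nu\in\mathcal M$ satisfies $\mathcal E(\nu)\ge Ae^{-2\mathcal K(\nu)}$.*

*Proof.* For $\beta\le1$, the competitor $\sqrt\beta\,\delta_{\log(1/\sqrt\beta)}$ gives

$$\beta\mathcal K(\mu_\beta)\le I_\beta(\mu_\beta)\le\tfrac\beta2\log\tfrac2\beta.\tag{9}$$

By (7), $|\mu_\beta|=O(\sqrt\beta)$. Hence $c=0$ for all small $\beta$.

Suppose $\mu$ satisfies (5) with parameters $(\beta,\lambda,0)$. Substitution shows that $\mu^{[m]}$ satisfies it with parameters $(m^2\beta,\lambda+\log(1/m),0)$. So whenever $c=0$ at $\beta$, Lemma 2 gives $\mu_{m^2\beta}=\mu_\beta^{[m]}$ for all $m\le1/|\mu_\beta|$.

Rescaling two such solutions to a common small penalty shows that $\beta/|\mu_\beta|^2$ is the same for all of them. Call this value $\beta_c$. The scaling formula for $\beta\le\beta_c$ follows, with $|\mu_{\beta_c}|=1$. If $|\mu_\beta|<1$, then $c=0$, and so $\beta<\beta_c$.

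For any $\beta>0$, the measure $\mu_{\beta_c}^{[\sqrt{\beta/\beta_c}]}$ satisfies (5) with $c=0$. By Lemma 2 and scaling, it has $\mathcal E=\beta$ and $\mathcal K=\frac12\log(A/\beta)$. This proves (8). Part 1 of Lemma 2 also gives

$$I_\beta(\nu)\ge\tfrac\beta2\big(1+\log(A/\beta)\big)\qquad(\nu\in\mathcal M,\ \beta>0).$$

Choosing $\beta=Ae^{-2\mathcal K(\nu)}$ proves the last inequality, which is trivial if $\mathcal K(\nu)=\infty$. Taking $\nu=\delta_0$ gives $A\le\log2$. Jensen's inequality gives $\mathcal K(\mu_{\beta_c})\ge0$, so $A\ge\beta_c$. ∎

## B Proofs of Theorems 1 and 3

### B.1 Proof of Theorem 3

Write $w=w_\beta$, $a=1-|\mu_\beta|$, and $M=\sup w$. By Lemma 3,

$$M\le e^{\mathcal K(\mu_\beta)+1},\qquad w(a+t)\ge c_0t^2\quad(0<t<1-a),$$

for some $c_0>0$. Constants in this proof depend only on $\beta$ and $\gamma$.

The density formula for order statistics gives $q_N=w_N(U)p$, where $w_N$ is the Kantorovich polynomial

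$$w_N(u)=\mathbb E\,w(V_u),\qquad V_u=\frac{\mathrm{Bin}(N-1,u)+\xi}{N},$$

with $\xi$ independent and uniform on $(0,1)$. The function $w_N$ is positive and nondecreasing on $(0,1)$. If $u$ is uniform, so is $V_u$. Jensen's inequality therefore gives $K(q_N)\le\mathcal K(\mu_\beta)$.

**The DPO term.** With $R=w_N(u)/w_N(v)\le1$,

$$D(q_N)=\iint_{u<v}\log(1+R^\gamma)\,du\,dv.$$

Put $\kappa=\min(\gamma,1)$, $\Delta^2=(1+1/\kappa)\log N/N$, and $\delta=2e^{-N\Delta^2}$. Since $D(q_N)\le\frac12\log2$, we may assume that $N$ is large. Hoeffding's inequality then gives $\Pr(|V_u-u|>\Delta)\le\delta$.

Pairs with $v-u<2\Delta$ or $|v-a|\le2\Delta$ contribute $O(\Delta)$. The remaining pairs fall into two cases.

*Case $v>a+2\Delta$.* By monotonicity and the lower bound on $w$,

$$R\le\frac{w(u+\Delta)+M\delta}{(1-\delta)\,w(v-\Delta)}\le\frac{w(u+\Delta)}{w(v-\Delta)}+O(\delta/\Delta^2).$$

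The map $R\mapsto\log(1+R^\gamma)$ is increasing and $\kappa$-Hölder on $[0,1]$, and $(\delta/\Delta^2)^\kappa=O(1/N)$. After the substitution $(u,v)\mapsto(u+\Delta,v-\Delta)$, these pairs contribute at most $\frac12\mathcal E(\mu_\beta)+O(1/N)$.

*Case $v<a-2\Delta$.* The polynomial $w_N(t)$ is a nonnegative combination of terms $t^i(1-t)^{N-1-i}$ with $i>Na-1$. For $t\le v$, each term has logarithmic derivative

$$\frac{i-(N-1)t}{t(1-t)}\ge4N\Delta.$$

Hence $R\le e^{-8N\Delta^2}$, and these pairs contribute $O(1/N)$.

We conclude that $L(q_N)\le I_\beta(\mu_\beta)+O(\Delta)$. By (2), $L\ge I_\beta(\mu_\beta)$ on $\mathcal P_+$. This proves the objective bound, and also

$$\inf L=I_\beta(\mu_\beta).\tag{10}$$

**Total variation.** Let $V$ be uniform, and let $U'$ be the $\lceil NV\rceil$-th smallest of $N$ independent uniform variables. Then $U'$ is uniform, and the conditional law of $V$ given $U'=u$ is that of $V_u$.

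Let $f=\mathbf 1_{(1-\alpha,1)}$, and let $n$ count the variables exceeding $1-\alpha$. We have $f(U')=1$ exactly when $V>1-n/N$. Therefore

$$\int_0^1|\mathbb Ef(V_u)-f(u)|\,du\le\Pr(f(V)\ne f(U'))=\mathbb E|n/N-\alpha|\le\sqrt{\alpha/N}.$$

Apply this to the level sets $\{w>t\}$ for $0<t<M$. Their measures integrate to one, so Cauchy–Schwarz gives $\|w_N-w\|_1\le\sqrt{M/N}$. For $\beta\le\beta_c$, (8) gives $M\le e\sqrt{A/\beta}<4/\sqrt\beta$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Let $q_n=\rho_np$ be a minimizing sequence. By (2) and (10), $\mu_{q_n}$ is a minimizing sequence for (3), and $\mathrm{Inv}(q_n)\to0$. By Lemma 1, the law of $\rho_n$ converges weakly to $\bar\mu_\beta$.

Fix $t>0$ that is not an atom of $\bar\mu_\beta$. Put $E_t=\{w_\beta(U)>t\}$ and $E_{n,t}=\{\rho_n>t\}$, so that $p(E_{n,t})\to p(E_t)$. We claim that $p(E_t\setminus E_{n,t})\to0$.

Otherwise this measure is at least $3\delta>0$ along a subsequence. Then eventually $p(E_{n,t}\setminus E_t)\ge2\delta$. Choose $t'>t$ with $\bar\mu_\beta([t,t'])<\delta$. Eventually,

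$$p(\{\rho_n>t'\}\setminus E_t)\ge\delta.$$

Every point of $E_t$ is preferred to every point outside it. Hence $\mathrm{Inv}(q_n)\ge3\delta^2\log(t'/t)$, a contradiction.

Dominated convergence now gives

$$\mathrm{TV}(q_n,q_\beta)=\int_0^Mp(E_t\setminus E_{n,t})\,dt\to0.$$

This proves part 1. In particular, any minimizer must equal $q_\beta$.

If $\beta\ge\beta_c$, then $q_\beta\in\mathcal P_+$ and $\mathrm{Inv}(q_\beta)=0$, so $q_\beta$ attains (10). Lemma 2 gives $D(q_\beta)\le\beta/2$. If $\beta<\beta_c$, Lemma 4 gives the stated form of $w_\beta$, so $q_\beta\notin\mathcal P_+$. The remaining claims follow from (8), (10) and Lemma 1.

The inequality in Corollary 1 follows from (2) and Lemma 4. By (8), minimizing sequences for $\beta\le\beta_c$ approach every stated point of the curve. ∎

## C Proof of Theorem 2

**The case $\gamma<1$.** Inequality (6) says that $\frac1{1+\gamma}\le\lambda-s\le\frac1{1-\gamma}$ on the support. This is the claimed bound on $\log w_\beta$.

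The support therefore has diameter at most $2\gamma/(1-\gamma^2)$. The mean distance between two independent draws from $\mu_{\beta_c}$ is at most half that diameter. Since $\beta_c=\mathcal E(\mu_{\beta_c})$ and $k(t)\ge\log2-\gamma|t|/2$, the bound on $\beta_c$ follows.

**The case $\gamma\ge1$.** We use the Wiener–Hopf factorization in the following form (Feller, 1971, §XVIII.3). If a random walk has a symmetric step density $\phi$, its first positive value $X_+$ exists almost surely, and

$$1-\hat\phi(\xi)=\big|1-\mathbb Ee^{i\xi X_+}\big|^2.\tag{11}$$

*Step 1: The tail of $X_+$.* Let $G(t)=\Pr(X_+>t)$. Let $\nu$ be the expected occupation measure of the negated walk before the walk first becomes positive, including time zero. Conditioning on the last step gives

$$G(t)=\int_{[0,\infty)}\sigma(-\gamma(t+y))\,\nu(dy).$$

Consequently,

$$h(t):=e^{\gamma t}G(t)=\int_{[0,\infty)}e^{-\gamma y}\,\sigma(\gamma(t+y))\,\nu(dy).$$

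Since $h(0)=1$ and $\sigma\ge1/2$ on $[0,\infty)$, we have $\int e^{-\gamma y}d\nu\le2$. Thus $h$ is smooth, increasing, concave and at most $2$ on $[0,\infty)$. In particular, $\mathbb EX_+<\infty$ and $\int_0^\infty(-h'')=h'(0)$.

Put $H(z)=\int_0^\infty e^{-zt}G(t)\,dt$. Then $\mathbb Ee^{-zY}=H(z)/H(0)$ and $zH(z)=1-\mathbb Ee^{-zX_+}$. By (4) and (11), $\hat k(\xi)=\gamma|H(i\xi)|^2$. So $k/\hat k(0)$ is the density of $Y'-Y$, where $Y'$ is an independent copy of $Y$.

*Step 2: Construction of $T$.* Let $z>-1$ and $\zeta=z+\gamma>0$. Two integrations by parts give

$$\zeta^2H(z)=\zeta+h'(0)-J(\zeta),\qquad J(\zeta)=\int_0^\infty e^{-\zeta t}(-h''(t))\,dt\le h'(0).$$

It follows that

$$\frac{H(0)}{(1+z)^2H(z)}=H(0)\Big(1+\frac{\gamma-1}{1+z}\Big)^2\sum_{n\ge0}\frac{J(\zeta)^n}{(\zeta+h'(0))^{n+1}}.\tag{12}$$

Because $\gamma\ge1$, every factor on the right is the Laplace transform in $z$ of a nonnegative measure on $[0,\infty)$. The left side equals one at $z=0$. Hence (12) equals $\mathbb Ee^{-zT}$ for a random variable $T\ge0$.

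Take $T$ independent of $Y$ and $Y'$. Then $T+Y$ has Laplace transform $(1+z)^{-2}$, so its density is $\varrho(t)=t_+e^{-t}$. Since $H(z)\le2/(1+z)$, expression (12) diverges as $z\downarrow-1$. Thus $T$ is unbounded.

*Step 3: Optimality.* Put $y_0=\mathbb Ee^{-Y}$, $y_1=\mathbb E[Ye^{-Y}]$, and $s_0=\log(4y_0)$. Let $\mu$ be the law of $s_0-T$. Equation (12) at $z=1$ gives $Z(\mu)=1$.

By Step 1, $k*\mu/\hat k(0)$ is the density of $s_0-(T+Y)+Y'$. Using $\varrho(t)\ge te^{-t}$, we obtain

$$k*\mu(s)=\hat k(0)\,\mathbb E\varrho(s_0-s+Y')\ge\frac{\hat k(0)}4\Big(s_0+\frac{y_1}{y_0}-s\Big)e^s,$$

with equality for $s\le s_0$. This is (5) with $c=0$ and $\beta=\hat k(0)/4$. Since $|\mu|=1$, Lemmas 2 and 4 give $\beta_c=\pi^2/(24\gamma)$ and $\mu_{\beta_c}=\mu$. Finally, $w_{\beta_c}(0+)=0$ because $T$ is unbounded. ∎

## D Proof of Theorem 4

**Existence.** By (2), $D(q)\ge\gamma\eta\,\mathbb E(g(y)-g(x))_+$. If $D(q)$ is finite, then $g$ is integrable and

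$$D(q)=\tfrac12\,\mathbb E\log\Big(2\cosh\frac{\gamma(g(x)-g(y))}2\Big)-\gamma\,\mathbb E\big[(b-\tfrac12)g\big].$$

Rearranging $g$ to be nondecreasing in $b$ preserves $K$. By the Hardy–Littlewood inequality, it does not increase $D$. We may therefore take a minimizing sequence whose density ratios are nondecreasing functions of the rank of $b$.

By Helly's theorem, a subsequence converges almost everywhere. Bounded KL divergence gives uniform integrability, so the limit is a probability density. It is positive almost everywhere, since otherwise Fatou's lemma would force $\mathbb E(g(y)-g(x))_+\to\infty$. Applying Fatou's lemma to $D$ and $K$ shows that it is a minimizer.

**Pointwise optimality.** Fix a minimizer $q$, and write $K=K(q)$ and $m=e^{-K}\le1$. Define

$$D_x(s)=\mathbb E_y\big[P(x,y)\ell(s-g(y))+P(y,x)\ell(g(y)-s)\big],$$

$$\Phi_x(s)=D_x(s)+\beta(s-K-1)e^s.$$

Then $D_x'=\gamma(S-b(x))$ and $0\le D_x''\le\gamma^2/4$.

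Add a constant $t$ to $g$ on a small set $E$ on which $g$ is bounded, and renormalize. The objective changes by

$$\int_E\big[\Phi_x(g(x)+t)-\Phi_x(g(x))\big]\,dp+O(p(E)^2).$$

Since $p$ has no atoms, the integrand is nonnegative almost everywhere for each rational $t$. Thus $g(x)$ is a global minimizer of $\Phi_x$ for almost every $x$.

Put $z(x)=b(x)-S(g(x))$, so that $\mathbb Ez=0$. The first- and second-order conditions are

$$\beta w(g-K)=\gamma z,\qquad \beta w(K-g-1)\le\gamma^2/4.\tag{13}$$

If $z<0$, compare $g$ with $g-4|z|/\gamma$. This move decreases $D_x$ by at least $2z^2$. It increases the other term of $\Phi_x$ by at most $\beta e^K$, because $g<K$ and that term takes values in $[-\beta e^K,0]$ on $(-\infty,K]$. Therefore

$$(-z)_+\le\sqrt{\beta/(2m)}.\tag{14}$$

If $b(x)>b(x')$, then $\Phi_x-\Phi_{x'}$ is strictly decreasing. Adding the two minimality inequalities gives $g(x)\ge g(x')$.

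**Closeness to a filter.** On $\{g\le K-2\}$, (13) gives $(-z)_+\le\gamma/2$. By Markov's inequality, the complement has measure at most $e^2m$. Together with (14), this gives

$$\mathbb E|z|=2\,\mathbb E(-z)_+\le\gamma+11\sqrt{\beta m}.\tag{15}$$

By (13),

$$\epsilon:=\mathbb E_q|g-K|=\frac\gamma\beta\,\mathbb E|z|\le\frac{12\gamma}{\sqrt\beta}<\frac12.$$

Let $B=\{g\ge K-1\}$. Then

$$\|w-m^{-1}\mathbf 1_B\|_{L^1(p)}=\mathbb E_q\big|1-e^{K-g}\mathbf 1_B\big|\le2\epsilon.$$

In particular, $|p(B)/m-1|\le2\epsilon$. Since $g$ is ordered by $b$, the sets $B$ and $\mathrm{Top}(m)$ are nested up to null sets. Replacing $B$ by $\mathrm{Top}(m)$ therefore adds at most $2\epsilon$ to the $L^1$ distance. The TV distance is at most $2\epsilon$, as claimed.

**Size of the filter.** Let $B'=\{|g-K|\le1\}$. Then $q(B')\ge1/2$, so $p(B')\ge m/(2e)$. On $B'$ we have $|S(g)-S(K)|\le\gamma/4$. The density bound on $b$ and (15) give

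$$\frac{p(B')^2}{4\Lambda}\le\mathbb E\big[\mathbf 1_{B'}|b-S(K)|\big]\le\frac{5\gamma}4+11\sqrt{\beta m}.$$

Thus $m^2\le C\Lambda(\gamma+\sqrt{\beta m})$, which yields the upper bound on $m$.

**Bradley–Terry models.** In a regular model, $b$ is a function of $r$ whose derivative is bounded away from zero. Assumption 2 therefore holds, and $m=O(\beta^{1/3})$ in the stated range.

For the lower bound, note that $D$ attains its minimum $D_{\min}$ at $\gamma g=r+\text{const}$, since this choice minimizes the logistic loss of every pair. Let $r_\alpha$ be the upper $\alpha$-quantile of $r$, and take the competitor $\gamma g=\min(r,r_\alpha)+\text{const}$.

Its density ratio is maximal on a set of measure $\alpha$, so its KL divergence is at most $\log(1/\alpha)$. The logistic loss has second derivative at most $1/4$, so its DPO loss is at most

$$D_{\min}+\tfrac18\,\mathbb E(r-r_\alpha)_+^2\le D_{\min}+C\alpha^3.$$

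Optimality of $q$ gives $\beta\log(1/m)\le C\alpha^3+\beta\log(1/\alpha)$. Choosing $\alpha=\beta^{1/3}$ yields $m\ge e^{-C}\beta^{1/3}$. ∎

## E Proof of Theorem 5

We work in the Banach space of bounded measurable functions modulo constants, with norm $\operatorname{osc}$. Let $\mathcal B=\{f:\operatorname{osc}f\le1/2\}$. For $q\propto e^{-f}p$, put $\Psi(f)=\beta^{-1}\frac{\delta D}{\delta q}(q)$.

**Contraction.** On $\mathcal B$ we have $e^{-1/2}\le w\le e^{1/2}$. Since $\gamma\le1/4$, we also have $|S(g)-b|\le\frac12+\frac\gamma8\le\frac{17}{32}$. By (1),

$$\operatorname{osc}\Psi(f)\le\tfrac12e^{1/2}\cdot\tfrac{17}{32}<\tfrac12.$$

Along a segment in $\mathcal B$ with direction $v$, the derivatives of $\log w(x)$ and $S(g(x))$ are bounded in absolute value by $\operatorname{osc}v$ and $\frac\gamma4\operatorname{osc}v$, respectively. The Lipschitz constant of $\Psi$ is therefore at most $\frac12e^{1/2}\cdot\frac{19}{32}<\frac12$.

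Thus $\Psi$ has a unique fixed point $f^\dagger\in\mathcal B$. It is stationary, because $\delta L/\delta q=\beta(\Psi(f)-f)$ up to a constant. Put $e_n=\operatorname{osc}(f_n-f^\dagger)$.

**Option 1.** Here $f_{n+1}=\sum_{j\le n}a_{nj}\Psi(f_j)$, with $a_{nj}\ge0$ and $\sum_ja_{nj}=n/(n+2\beta'/\beta)$. The iterates stay in $\mathcal B$, and

$$e_{n+1}\le\tfrac12\sum_ja_{nj}e_j+O(1/n).$$

Since $a_{nj}\to0$ for each fixed $j$, we get $\limsup e_n\le\frac12\limsup e_n$. Hence $e_n\to0$.

**Option 2.** Put $\theta=\beta/\beta'\le1$. Then $f_2=\frac\theta2(\Psi(f_1)-f_1)\in\mathcal B$, and for $n\ge2$,

$$f_{n+1}=\frac n{n+1}\big((1-\theta)f_n+\theta\Psi(f_n)\big).$$

The iterates again stay in $\mathcal B$, and $e_{n+1}\le(1-\theta/2)e_n+O(1/n)$. Hence $e_n\to0$.

**Distance from the optimum.** By (2), any $\tilde q$ with potential in $\mathcal B$ satisfies

$$D(\tilde q)\ge\tfrac12k(\tfrac12)\ge\tfrac12\log2-\tfrac\gamma8>0.31.$$

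It also gives mass at most $e^{1/2}m$ to every set of $p$-measure $m$.

Under Assumption 1, Theorem 2 gives $\beta_c>0.65$. By Theorem 1, $q_\beta$ is carried by a set of $p$-measure at most $\sqrt{\beta/0.65}$. Hence $\mathrm{TV}(\tilde q,q_\beta)\ge1-3\sqrt\beta$. The bound on $\inf L$ follows from (9) and (10).

Under Assumption 2, we may assume $\beta\le(4/25)^2$ by enlarging $C_\Lambda$. Then Theorem 4 applies. Testing on $\mathrm{Top}(m)$ gives

$$\mathrm{TV}(\tilde q,q)\ge1-\frac{24\gamma}{\sqrt\beta}-e^{1/2}m\ge1-C_\Lambda\beta^{1/3}.\qquad∎$$
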